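# A RANK-ONE EQUATION FOR THE OPTIMAL VALUES OF GENERALIZED GEOMETRIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infimum of a geometric program is studied as a function of its cone, which ranges over the $k$-dimensional subspaces of $E_n$, where $2\le k\le n-2$. A function of the subspace with Lipschitz gradient is, up to sign, the infimum of a closed convex program if and only if its gradient has rank at most one and its intermediate level sets are connected and free of critical points. The restriction on $k$ cannot be removed, and "Lipschitz" cannot be replaced by "Hölder".

**Key words:** Generalized geometric programming, optimal value, saddle points, P vectors, Grassmann manifold, hidden convexity, John's equation.

**TABLE OF CONTENTS**

1. Introduction
2. The unconstrained case
   - 2.1. The rank-one equation
   - 2.2. Convexity of its solutions
   - 2.3. Optimal values and saddle points
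   - 2.4. Counterexamples
3. The constrained case

References

## 1. Introduction

A generalized geometric program, as formulated by Peterson [1], has two independent ingredients: a function $g$ on $E_n$ and a cone $X$. The cone is often a subspace, such as the circulations of a network or the column space of an exponent matrix. If $g$ is held fixed while the subspace moves, the infimum
$$\varphi_g(X)=\inf_{x\in X}g(x)$$
becomes a function on the Grassmann manifold of $k$-dimensional subspaces. Which functions arise in this way from a convex $g$?

The saddle points $(x^*;y^*)$ of Peterson's geometric Lagrangian suggest a necessary condition. Suppose that $g$ is of class $C^2$, has a positive definite Hessian, and attains its minimum. The implicit function theorem then shows that $\varphi_g$ is of class $C^2$ and that
$$\nabla\varphi_g(X)=y^*x^{*T},$$
the product of the P vector and the optimal solution. This is a version of the marginal value formula of linear programming [3]. In particular, the gradient has rank at most one. For $k=2$ and $n=4$, with $2\times2$ matrices $(a_{ij})$ as coordinates, this is the single equation
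$$\frac{\partial\Phi}{\partial a_{11}}\frac{\partial\Phi}{\partial a_{22}}=\frac{\partial\Phi}{\partial a_{12}}\frac{\partial\Phi}{\partial a_{21}}.$$

The rank condition involves no inequality, yet on the whole Grassmann manifold it forces convexity. Let $2\le k\le n-2$, and let $\Phi$ have a Lipschitz gradient of rank at most one.

- Each component of a level set of $\Phi$ that contains no critical point consists of the subspaces tangent to a convex cone. Up to sign, these cones are nested (Theorem 2).
- If the level sets strictly between the extreme values are connected and contain no critical point, then $\Phi$ or $-\Phi$ equals $\varphi_g$ for a closed convex $g$. These conditions are also necessary (Theorem 3).

Consequently, a constrained nonconvex program whose infimum has a Lipschitz gradient and no intermediate critical value has the same infimum, on every $k$-dimensional subspace, as one unconstrained convex program (Theorem 5).

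The question does not appear to have been considered before, but it has two classical relatives. John [4] characterized the line integrals of functions on $E_3$ by an ultrahyperbolic equation. The equation above is the characteristic equation of John's, and Theorem 3 is an analogous range theorem with minimization in place of integration.

The second relative is the theory of "coisotropic" hypersurfaces, those with normals of rank one. Gelfand, Kapranov and Zelevinsky [5, chapter 4], following Cayley, showed that the complex algebraic ones consist of the subspaces tangent to a projective variety; see also [6]. Lemma 2a below is a real, $C^{1,1}$ counterpart of the first step in that theory. There the variety is arbitrary, whereas here only convex cones can occur.

Other ideas used below also have precedents. The passage from local to global convexity is in the manner of Tietze [7]. For hypersurfaces of spheres, do Carmo and Warner [8] obtain convexity from a curvature inequality, which is not assumed here. Recovering a convex function from its level sets is the problem of Fenchel and Kannai [9, 10], who allow the values to be rescaled. We keep the values and slide points along rays instead, as Charnes and Cooper [11] do for linear fractions. A different topological route to hidden convexity is given in [12].

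The prerequisites are basic convex analysis [2], Rademacher's theorem, and two facts from topology [13]. One is invariance of domain. The other is the Jordan–Brouwer theorem: a compact connected topological hypersurface divides a sphere into exactly two components and is the boundary of each.

## 2. The unconstrained case

Let $\mathcal G$ be the manifold of $k$-dimensional subspaces of $E_n$, which we call *planes*. Except in part (1) of Theorem 4, we assume that
$$2\le k\le n-2.$$
For nonzero $z$ and $w$, let $\mathcal G_z$ be the set of planes containing $z$, and let $\mathcal G^w$ be the set of planes orthogonal to $w$. These sets are connected, and the assumption on $k$ gives
$$\mathcal G_z\cap\mathcal G_{z'}\ne\emptyset,\qquad \mathcal G^w\cap\mathcal G^{w'}\neq\emptyset. \tag{1}$$
Functions on $E_n$ are given the value $+\infty$ outside their domains.

**PROBLEM $\mathcal A$.** *Given a function $g$ on $E_n$ and a plane $X$, find*
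$$\varphi_g(X)=\inf_{x\in X}g(x).$$

The geometric Lagrangian is $L_g(x;y)=\langle x,y\rangle-h(y)$, where $h$ is the conjugate of $g$. For closed convex $g$, Theorem 1 of [1] says that $(x^*;y^*)$ is a saddle point of $L_g$ exactly when $x^*\in X$, $y^*\in X^\perp$ and $y^*\in\partial g(x^*)$.

### 2.1. The rank-one equation

Write $\mathbf 1$ for the identity matrix, and give matrices the trace inner product.

**DEFINITION.** The *gradient* of a $C^1$ function $\Phi$ on $\mathcal G$ is the $n\times n$ matrix $\nabla\Phi(X)$ such that, for all $B$,
$$\frac{d}{d\tau}\Phi\big((\mathbf 1+\tau B)X\big)\Big|_{\tau=0}=\langle\nabla\Phi(X),B\rangle .$$
The function is of class $C^{1,1}$ if its gradient is Lipschitz. It satisfies the *rank-one equation* if $\operatorname{rank}\nabla\Phi(X)\le1$ for all $X$. A value is *intermediate* if it lies strictly between $m=\min\Phi$ and $M=\max\Phi$.

The gradient maps $X$ into $X^\perp$ and vanishes on $X^\perp$. If it has rank one, it therefore equals $yx^T$ with $x\in X$ and $y\in X^\perp$, and the derivative above is $\langle y,Bx\rangle$.

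If $X$ maximizes $\Phi$ on $\mathcal G_d$, the derivative vanishes whenever $Bd=0$. Thus
$$X\text{ maximizes }\Phi\text{ on }\mathcal G_d\quad\Longrightarrow\quad\nabla\Phi(X)=yd^T\text{ for some }y. \tag{2}$$

**Theorem 1.** *Let $g:E_n\to[-\infty,+\infty]$ be any function for which $\varphi_g$ is finite and of class $C^1$.*

*(1) Each plane $X$ contains a unit vector $d$ such that $X$ maximizes $\varphi_g$ on $\mathcal G_d$. In particular, $\varphi_g$ satisfies the rank-one equation.*

*(2) If $g$ is convex, no critical point of $\varphi_g$ has an intermediate value.*

*Proof.* Let $z_j$ be a minimizing sequence in $X$. If infinitely many $z_j$ vanish, then $\varphi_g(X)=g(0)$ is the maximum of $\varphi_g$, and any $d$ will do. Otherwise we may assume that $z_j/|z_j|\to d$. Each plane $X'\in\mathcal G_d$ is a limit of planes containing $z_j$, so $\varphi_g(X')\le\lim g(z_j)=\varphi_g(X)$. With (2), this proves the first assertion.

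Now let $g$ be convex and let $t=\varphi_g(X)$ be intermediate. We claim that no minimizing sequence $z_j$ in $X$ tends to $0$. Suppose one does, and take $z\ne0$ with $g(z)<\infty$. For $0<\epsilon<1$, each plane through $z$ is a limit of planes through $(1-\epsilon)z_j+\epsilon z$. Its value is therefore at most $(1-\epsilon)t+\epsilon g(z)$, and hence at most $t$. A plane containing no such $z$ has the value $g(0)$. This is impossible, because $\varphi_g$ takes every value between $t$ and $M$.

We can thus choose $z_\epsilon\in X$, bounded away from $0$, with $g(z_\epsilon)\le t+\epsilon^2$. Fix $z$ with $g(z)<t$. The point $(1-\epsilon)z_\epsilon+\epsilon z$ lies in a plane at distance $O(\epsilon)$ from $X$, and the value of that plane is at most $t-\epsilon(t-g(z))+\epsilon^2$. Hence $\nabla\varphi_g(X)\ne0$. q.e.d.

### 2.2. Convexity of its solutions

The following theorem does not assume that $\Phi$ comes from an optimization problem.

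**Theorem 2.** *Let $\Phi$ be a $C^{1,1}$ solution of the rank-one equation on $\mathcal G$. Let $\Sigma$ be a connected component of a level set $\{\Phi=t\}$, and suppose that $\Sigma$ contains no critical point. Then there is a closed, convex, pointed cone $K$ with nonempty interior such that*
$$\Sigma=\{X\in\mathcal G\mid X\cap K\neq\{0\},\ X\cap\operatorname{int}K=\emptyset\}.$$
*Moreover, if $K$ and $K'$ belong to two different such components, of the same level set or not, then*
$$K\setminus\{0\}\subseteq\operatorname{int}K'$$
*after possibly interchanging the cones and changing the sign of one.*

*Proof.* Call $(x,y)$ a *contact pair* if $|x|=1$, $y\ne0$ and $yx^T=\nabla\Phi(X)$ for some $X$. Its *leaf* is the connected set
$$\mathcal L(x,y)=\{X\in\mathcal G\mid x\in X\subseteq y^\perp\}.$$

We use the usual charts. Given $X_0$, let $\mathbb M$ be the space of matrices that map $X_0$ into $X_0^\perp$ and vanish on $X_0^\perp$. For $A\in\mathbb M$, put $X_A=(\mathbf 1+A)X_0$ and $u(A)=\Phi(X_A)$. Products of elements of $\mathbb M$ vanish, and $X_A^\perp=(\mathbf 1-A^T)X_0^\perp$. Therefore
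$$\nabla\Phi(X_A)=(\mathbf 1-A^T)\,\nabla u(A)\,(\mathbf 1+A^T), \tag{3}$$
so $\nabla u$ also has rank at most one. Where $\nabla u(A)=\eta\xi^T\ne0$, put
$$Z(A)=\{B\in\mathbb M\mid B\xi=0,\ B^T\eta=0\}.$$
This is the normal space at $\eta\xi^T$ to the manifold of rank-one matrices in $\mathbb M$.

Five lemmas are needed.

**Lemma 2a.** *If $(x,y)$ is a contact pair, then on all of $\mathcal L(x,y)$ the function $\Phi$ is constant and $\nabla\Phi=yx^T$.*

*Proof.* Center a chart at a plane $X_0$ with $\nabla\Phi(X_0)=yx^T$. At almost every $A$, the map $\nabla u$ has a symmetric derivative $H$. Where $\nabla u\ne0$, the range of $H$ is tangent to the manifold of rank-one matrices. By symmetry, $H$ vanishes on $Z(A)$.

Fix $B\in Z(0)$, and let $V(A)$ be the orthogonal projection of $B$ onto $Z(A)$. The field $V$ is locally Lipschitz on $\{\nabla u\ne0\}$, so its flow is locally bi-Lipschitz. By Fubini's theorem, $HV=0$ at almost all times on almost every trajectory. Thus $\nabla u$ is constant on almost every trajectory, and by continuity on every trajectory.

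The trajectory from $0$ therefore has constant velocity $B$ and never leaves $\{\nabla u\neq0\}$. Hence $\nabla u(B)=yx^T$ and $u(B)=u(0)$, and (3) gives $\nabla\Phi(X_B)=yx^T$. The planes $X_B$ with $B\in Z(0)$ form a dense subset of the leaf, which proves the lemma.

**Lemma 2b.** *If two contact pairs satisfy $\langle x,y'\rangle=\langle x',y\rangle=0$, then $(x',y')=\pm(x,y)$.*

*Proof.* The span of $x$ and $x'$ lies in $\{y,y'\}^\perp$. Since $2\le k\le n-2$, some plane lies between these two subspaces. It belongs to both leaves, so $yx^T=y'x'^T$ by Lemma 2a.

In particular, a contact pair is determined by its first member. Let $\Omega$ be the set of first members, a subset of the unit sphere $S$. For $x\in\Omega$, write $y(x)$ for the second member, $\mathcal L(x)$ for the leaf, and $q(x)$ for the value of $\Phi$ on the leaf. Put $\hat y=y/|y|$. The leaves $\mathcal L(x)$ and $\mathcal L(x')$ are disjoint unless $x'=\pm x$.

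**Lemma 2c.** *The set $\Omega$ is open in $S$, and $y$ and $q$ are continuous on it. Near each point of $\Omega$, the function $q$ is a coordinate in a topological chart of $S$.*

*Proof.* Let $x_0\in\Omega$, and center a chart at $X_0\in\mathcal L(x_0)$. The orthogonal complement $\mathbb T$ of $Z(0)$ in $\mathbb M$ has dimension $n-1$. For small $A\in\mathbb T$, the plane $X_A$ has a contact pair $(x_A,y_A)$ near $(x_0,y(x_0))$, depending continuously on $A$.

If $x_A=x_{A'}$, then $X_A$ and $X_{A'}$ lie in one leaf, so $A-A'\in Z(A)\cap\mathbb T$. This intersection is $\{0\}$ for small $A$. By invariance of domain, $A\mapsto x_A$ is a homeomorphism onto a neighborhood of $x_0$ in $S$. It carries $q$ to the $C^1$ function $u|_{\mathbb T}$, whose gradient at $0$ is nonzero.

The next lemma is the source of convexity.

**Lemma 2d.** *For each $x_0\in\Omega$ there are a sign $\sigma=\pm1$, a neighborhood $W$ of $x_0$, and a neighborhood $\mathcal W$ of $\mathcal L(x_0)$ such that*
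$$\sigma\,\big(q(x)-\Phi(X)\big)>0\qquad\text{for }x\in W\text{ and }X\in(\mathcal W\cap\mathcal G_x)\setminus\mathcal L(x).$$

*Proof.* Take $W$ connected, write $y=y(x)$, and consider the triples $(x,X_1,b)$ with
$$x\in W,\qquad X_1\in\mathcal L(x),\qquad b\in X_1\cap x^\perp,\qquad 0<|b|<\rho .$$
They form a fiber bundle over $W$. The fibers are connected, because the rotations of $\{x,y\}^\perp$ act transitively on the pairs $(X_1,b)$ with $|b|$ fixed. The set of triples is therefore connected.

To each triple attach the plane $X=(\mathbf 1+\hat yb^T)X_1$. It contains $x$ and is not orthogonal to $y$. If $W$ and $\rho$ are small, Lemma 2a shows that $X$ has a contact pair $(x',y')$ close to $(x,y)$, so that $\langle y',\hat y\rangle>0$. Every $z\in X$ satisfies $\langle b,z\rangle=\langle\hat y,z\rangle$. Hence
$$\omega(x,X_1,b):=\langle\nabla\Phi(X),\hat yb^T\rangle=\langle y',\hat y\rangle\,\langle x',\hat y\rangle .$$

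Now $\langle x,y'\rangle=0$, because $x\in X$. If $\omega$ vanished, Lemma 2b would give $y'=\pm y$, and $X$ would be orthogonal to $y$. So $\omega$ never vanishes, and it has a constant sign, which we call $-\sigma$. The same sign is taken by
$$\Phi(X)-q(x)=\int_0^1\omega(x,X_1,\tau b)\,\frac{d\tau}{\tau}.$$

Finally, after shrinking $W$, every $X\in\mathcal G_x\setminus\mathcal L(x)$ close enough to $\mathcal L(x_0)$ comes from a triple, with $X_1$ the projection of $X$ onto $y^\perp$. This proves the lemma.

The sign $\sigma$ is locally constant on $\Omega$ and is the same at $x$ and $-x$. We also regard it as a locally constant function on the noncritical planes. Replacing $\Phi$ by $-\Phi$ reverses it. Extend $q$ to be constant along rays.

**Lemma 2e.** *Suppose that $\sigma(x)=1$, that $v$ is not a multiple of $x$, and that $\langle y(x),v\rangle\ge0$. Then $q(x+\epsilon v)>q(x)$ for all small $\epsilon>0$.*

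*Proof.* If $\langle y(x),v\rangle=0$, choose $X\in\mathcal L(x)$ containing $v$. This plane contains $x+\epsilon v$ but is not in the leaf of that direction. Lemma 2d gives $q(x+\epsilon v)>\Phi(X)=q(x)$.

If $\langle y(x),v\rangle>0$, take any $X\in\mathcal L(x)$. The plane $X'=(\mathbf 1+\epsilon vx^T)X$ contains $x+\epsilon v$, and Lemma 2d gives $q(x+\epsilon v)\ge\Phi(X')>q(x)$.

We now construct the cone. The sign $\sigma$ is constant on $\Sigma$, and we may assume that it is $1$. By Lemma 2c, the set $\{x\in\Omega\mid\mathcal L(x)\subseteq\Sigma\}$ is a compact topological hypersurface of $S$ that coincides locally with $\{q=t\}$. Its quotient by $\pm1$ is a continuous image of $\Sigma$. It therefore equals $N\cup-N$ for one of its components $N$.

By the Jordan–Brouwer theorem, the local sides $\{q<t\}$ and $\{q>t\}$ at each point of $N$ lie in different components of $S\setminus N$. Since $N$ is connected, one component $D$ contains the side $\{q<t\}$ at every point of $N$. Lemma 2e, applied to $v$ or $-v$, shows that
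$$\text{no great-circle arc in }D\cup N\text{ has an interior point on }N. \tag{4}$$

The non-antipodal pairs form a connected subset of $D\times D$, because the antipodal pairs have codimension $n-1$. Among them, the pairs whose shorter connecting arc lies in $D$ form a nonempty open set. By (4) this set is also closed, so it contains every non-antipodal pair.

Furthermore, $D$ contains no antipodal pair $\pm p$. Otherwise the arcs from $p$ to points near $-p$ would cover $S$. Hence the rays through $D$ form an open convex cone. Its closure $K$ contains no line, by (4), and $\partial K\cap S=N$.

Let $x\in N$ and $z\in\operatorname{int}K$. Then $x+\epsilon z\in\operatorname{int}K$, so $q(x+\epsilon z)<t$ for small $\epsilon>0$. Lemma 2e gives
$$\langle y(x),z\rangle<0\qquad(x\in N,\ z\in\operatorname{int}K). \tag{5}$$
Thus $y$ is a continuous choice of outer normals to $K$. Near a point of $N$, the boundary of $K$ is the graph of a convex function with a continuous choice of subgradients. Such a function is differentiable [2, Theorem 25.6]. Therefore $y(x)^\perp$ is the only supporting hyperplane at $x$.

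A plane that contains $x\in N$ and misses $\operatorname{int}K$ lies in a hyperplane that misses $\operatorname{int}K$ [2, Theorem 11.2]. It therefore belongs to $\mathcal L(x)$. Conversely, by (5), every plane in $\mathcal L(x)$ misses $\operatorname{int}K$. This proves the formula for $\Sigma$.

The complement of $\Sigma$ consists of two open sets: the set $\mathcal I$ of planes that meet $\operatorname{int}K$, and the set $\mathcal O$ of planes that meet $K$ only at $0$. Both $\mathcal I$ and $\mathcal I\cup\Sigma$ are unions of sets $\mathcal G_z$. By separation, both $\mathcal O$ and $\mathcal O\cup\Sigma$ are unions of sets $\mathcal G^w$. By (1), all four sets are connected.

Now let $\Sigma'$ be a second component, with corresponding $K'$, $\mathcal I'$ and $\mathcal O'$. By (1), $\mathcal I$ meets $\mathcal I'$ and $\mathcal O$ meets $\mathcal O'$. The connected set $\Sigma'$ lies in $\mathcal O$ or in $\mathcal I$.

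- If $\Sigma'\subseteq\mathcal O$, then $\mathcal I\cup\Sigma$ avoids $\Sigma'$, and hence lies in $\mathcal I'$.
- If $\Sigma'\subseteq\mathcal I$, then $\mathcal O\cup\Sigma$ avoids $\Sigma'$, and hence lies in $\mathcal O'$. Equivalently, $\mathcal I'\cup\Sigma'\subseteq\mathcal I$.

After a possible interchange, every plane that meets $K\setminus\{0\}$ thus meets $\operatorname{int}K'$. But a nonzero point outside $\pm\operatorname{int}K'$ lies in a hyperplane, and hence in a plane, that misses $\operatorname{int}K'$. The connected set $K\setminus\{0\}$ therefore lies in $\operatorname{int}K'$ or in $-\operatorname{int}K'$. q.e.d.

**Corollary 2A.** *If $\Sigma$ is the entire level set $\{\Phi=t\}$ and $\sigma=1$ on it, then $\Phi(X)<t$ if and only if $X$ meets $\operatorname{int}K$.*

*Proof.* Take $x\in N$, $X\in\mathcal L(x)$ and $z\in\operatorname{int}K$. For small $\epsilon>0$, the plane $(\mathbf 1+\epsilon zx^T)X$ lies in $\mathcal I$ and, by (5), has value less than $t$. Since $\mathcal I$ is connected, $\Phi<t$ throughout $\mathcal I$. Since $t<M$ and $\mathcal O$ is connected, $\Phi>t$ throughout $\mathcal O$. q.e.d.

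**Corollary 2B.** *If $g$ is any function for which $\varphi_g$ is finite and of class $C^{1,1}$, then $\sigma=1$ at every noncritical plane, and every level set without critical points is connected.*

*Proof.* At a plane of $\mathcal L(x)$, the vector $d$ of Theorem 1 must be $\pm x$, by (2). Thus $\varphi_g\le q(x)$ on all of $\mathcal G_x$, and $\sigma=1$.

Suppose that a level set without critical points has two components $\Sigma$ and $\Sigma'$, with $K\setminus\{0\}\subseteq\operatorname{int}K'$. Take a unit vector $x'\in\partial K'$. The connected set $\mathcal G_{x'}$ meets $\mathcal I$, and it contains $\mathcal L(x')\subseteq\mathcal O$. It therefore contains some $X\in\Sigma$. This plane has the value $q(x')$, so it maximizes $\varphi_g$ on $\mathcal G_{x'}$. By (2), $X\in\mathcal L(x')\subseteq\Sigma'$, a contradiction. q.e.d.

### 2.3. Optimal values and saddle points

The question raised in section 1 can now be answered for functions of class $C^{1,1}$.

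**Theorem 3.** *Let $2\le k\le n-2$, and let $\Phi$ be of class $C^{1,1}$ on $\mathcal G$. There is a closed proper convex function $g$ with $\varphi_g=\Phi$ or $\varphi_g=-\Phi$ if and only if*

*(i) $\Phi$ satisfies the rank-one equation, and*

*(ii) each intermediate level set of $\Phi$ is connected and contains no critical point.*

*In that case $g$ can be chosen so that, for each noncritical $X$, the Lagrangian $L_g$ has a saddle point $(x^*;y^*)$ with $y^*x^{*T}=\nabla\varphi_g(X)$.*

*Proof.* Necessity follows from Theorem 1 and Corollary 2B.

For sufficiency, we may assume that $m<M$. The sign $\sigma$ is constant on each intermediate level set and locally constant as a function of the level. Replacing $\Phi$ by $-\Phi$ if necessary, we assume that $\sigma=1$, and we construct $g$ with $\varphi_g=\Phi$.

Theorem 2 and Corollary 2A give cones $K_t$, for $m<t<M$, such that
$$\Phi(X)<t\iff X\cap\operatorname{int}K_t\ne\emptyset. \tag{6}$$
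Choose their signs so that each is nested with one fixed cone of the family. Since the cones are pointed, it follows that
$$K_{t'}\setminus\{0\}\subseteq\operatorname{int}K_t\qquad\text{for }t'<t.$$
By a *pair of level $t$* we now mean a contact pair $(x,y)$ with $x\in\partial K_t$.

**Lemma 3a.** *For each compact interval in $(m,M)$ there is a constant $c>0$ such that any pairs $(x,y)$ and $(x',y')$, with levels $t$ and $t'$ in that interval, satisfy*
$$|y|\,\langle\hat y',x\rangle\le(t-t')\,e^{c(t-t')}.$$

*Proof.* Put $\ell=\langle\hat y',x\rangle$ and $\Delta=t-t'$. By compactness, $0<\mu\le|y|\le\nu$ for all pairs concerned.

Since $k-1\le n-3$, there is a $(k-1)$-dimensional subspace $U$ orthogonal to $x$, $y$ and $y'$. Let $X(v)$ be spanned by $U$ and $x+v$. Then $X(0)\in\mathcal L(x)$ and $X(v)=(\mathbf 1+vx^T)X(0)$. As $\Phi$ is of class $C^{1,1}$, there is a constant $\Lambda\ge4(M-m)$, depending only on $\Phi$, such that
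$$\Phi(X(v))\le t+\langle y,v\rangle+\Lambda|v|^2\qquad(|v|\le\tfrac12). \tag{7}$$

Suppose first that $\Delta\le0$. Then $x\in K_{t'}$, so $\ell\le0$. If $|\ell|\le\frac12$, the plane $X(-\ell\hat y')$ is orthogonal to $y'$. By (5) and (6), its value is at least $t'$. Hence (7) gives
$$|\Delta|\le|\ell|\,|y|+\Lambda\ell^2 .$$
This inequality also holds when $|\ell|>\frac12$, by the choice of $\Lambda$. If $|\ell||y|\ge|\Delta|$, there is nothing more to prove. Otherwise $|\ell|<|\Delta|/|y|$, and so
$$|\Delta|\le|\ell||y|\,(1+\Lambda|\Delta|/\mu^2)\le|\ell||y|\,e^{c|\Delta|}$$
for $c\ge\Lambda/\mu^2$. This is the assertion.

Suppose next that $\Delta>0$. Put $c_1=5\Lambda/\mu^2$ and $\tau=\Delta(1+c_1\Delta)/|y|$. Choose $\delta>0$ so that $\Delta\le\delta$ implies $c_1\Delta\le1$ and $\tau\le\frac12$. For such $\Delta$, (7) gives
$$\Phi(X(-\tau\hat y))\le t'-c_1\Delta^2+4\Lambda\Delta^2/\mu^2<t'.$$
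By (6), some point $z=\alpha(x-\tau\hat y)+z_0$, with $z_0\in U$, lies in $\operatorname{int}K_{t'}\subseteq\operatorname{int}K_t$. We apply (5) twice. From $\langle y,z\rangle<0$ we get $\alpha>0$. From $\langle y',z\rangle<0$ we then get $\ell<\tau\langle\hat y',\hat y\rangle\le\tau$. Thus $|y|\ell\le\Delta e^{c\Delta}$ for $c\ge c_1$.

For $\Delta>\delta$, it suffices to take $c$ so large that $\nu\le\delta e^{c\delta}$.

**Lemma 3b.** *There is a positive increasing function $r$ on $(m,M)$ such that any pairs $(x,y)$ and $(x',y')$, of levels $t$ and $t'$, satisfy*
$$t'+\frac{r(t')}{r(t)}\,|y|\,\langle\hat y',x\rangle\le t .$$

*Proof.* Choose increasing levels $t_j$, $j\in\m. Z$, that tend to $m$ as $j\to-\infty$ and to $M$ as $j\to+\infty$. For $p\ge1$, let $c_p$ be a constant of Lemma 3a for $[t_{-p},t_p]$, chosen increasing in $p$. Let $\log r$ have slope $c_{|j|+1}$ on $[t_j,t_{j+1})$ and an upward jump of $c_{|j|+1}(M-m)$ at $t_j$.

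Any two levels $a<b$ then lie in an interval $[t_{-p},t_p]$ for which
$$r(b)/r(a)\ge e^{c_p(b-a)}.$$
Indeed, if both lie in one cell $[t_j,t_{j+1})$, the slope suffices. If they lie in cells $i<j$, take $p=\max(|i|,|j+1|)$ and use the larger of the jumps at $t_{i+1}$ and $t_j$.

For either sign of $t-t'$, the right side of Lemma 3a, with $c=c_p$, is therefore at most $(t-t')\,r(t)/r(t')$. This proves the lemma.

Now define
$$g(z)=\max\Big\{m,\ \sup\big[t+r(t)\langle\hat y,z\rangle\big]\Big\}, \tag{8}$$
where the supremum runs over all $t\in(m,M)$ and all pairs $(x,y)$ of level $t$. This function is closed and convex, and $g(0)=M$. We verify that $\varphi_g(X)=\Phi(X)$ in three cases.

*Case 1: $\Phi(X)=t$ is intermediate.* Then $X\in\mathcal L(x)$ for a pair $(x,y)$ of level $t$. Put
$$x^*=\frac{|y|}{r(t)}\,x,\qquad y^*=r(t)\,\hat y .$$
The term $t+\langle y^*,z\rangle$ of (8) shows that $g\ge t$ on $X$, while Lemma 3b shows that $g(x^*)\le t$. Hence $\varphi_g(X)=t$ and $y^*\in\partial g(x^*)$. Thus $(x^*;y^*)$ is a saddle point, and $y^*x^{*T}=yx^T=\nabla\Phi(X)$.

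*Case 2: $\Phi(X)=M$.* Fix an intermediate $t$ and a nonzero $z\in X$. By (6), $z\notin\operatorname{int}K_t$. Join $z$ to a point of $\operatorname{int}K_t$ that is not a multiple of $z$. The segment meets $\partial K_t$ at a nonzero point, and by (5) the normal $y$ there satisfies $\langle y,z\rangle\ge0$. Hence $g(z)\ge t$. As $t$ is arbitrary, $\varphi_g(X)=g(0)=M$.

*Case 3: $\Phi(X)=m$.* The nested compact sets $X\cap K_t\cap S$ are nonempty, so they have a common point $z$. This point lies in every $\operatorname{int}K_t$. Fix $t$, and let the ball of radius $\rho$ about $z$ lie in $K_t$. For $s>0$, the terms of (8) at $sz$ with levels below $t$ are at most $t$. The remaining terms are at most $M-s\,r(t)\rho$. Hence $g(sz)\le t$ for large $s$, and $\varphi_g(X)=m$. q.e.d.

Condition (ii) cannot be omitted, because the rank-one equation is preserved when $\Phi$ is composed with any smooth function of one variable, monotone or not.

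### 2.4. Counterexamples

The two standing hypotheses of Theorem 3 are also needed.

**Theorem 4.** *In each of the following cases there is a function $\Phi$ satisfying (i) and (ii) such that neither $\Phi$ nor $-\Phi$ equals $\varphi_g$ for a closed proper convex $g$:*

*(1) $n\ge3$, $k\in\{1,n-1\}$, and $\Phi$ is of class $C^\infty$;*

*(2) $2\le k\le n-2$, and $\nabla\Phi$ is Hölder continuous with every exponent less than $1$.*

*Proof.* In case (1), $\mathcal G$ is a projective space and (i) always holds. Suppose that $g$ is closed and convex and that $t$ is an intermediate value of $\varphi_g$.

If $k=1$, the closed convex set $\{g\le t\}$ omits $0$ and so lies in an open half-space. Hence $\{\varphi_g<t\}$ is convex in an affine chart. If $k=n-1$, then $\varphi_g(w^\perp)\ge t$ exactly when $w$ or $-w$ is positive on the nonempty convex set $\{g<t\}$. Hence $\{\varphi_g\ge t\}$ is convex in an affine chart.

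Now take the function $z_1^2/|z|^2$ on projective space. Compose it with a diffeomorphism, compactly supported in the chart $z_1\ne0$, so that one level sphere bounds a nonconvex ball. The result satisfies (ii). One side of that sphere is nonconvex and the other contains a projective line, so neither side is convex in an affine chart.

In case (2), we use interval lengths of the kind familiar from Denjoy's circle maps [14]. For $j\ge2$, let $h_j$ be proportional to $1/(j\log^2j)$, with $\sum h_j=1$. Put $u_2=1$ and $u_{j+1}=u_j+h_j$. Define $f$ on $[1,2]$ by $f(1)=0$ and
$$f'(u)=1+\frac1j\sin\frac{2\pi(u-u_j)}{h_j}\qquad(u_j\le u\le u_{j+1}).$$
The derivative is positive. It is Hölder with every exponent $\beta<1$, since $f'(u_j)=1$ and $j^{-1}h_j^{-\beta}$ is bounded.

Define $\theta$ by $\theta(u^2/(1+u^2))=f(u)$, and extend it to $[0,1]$ by its tangent lines at the two ends. Let
$$\Phi(X)=\theta\big(\operatorname{dist}(e_1,X)^2\big).$$
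The squared distance is the smooth optimal value function of $|z-e_1|^2$, and $\theta'>0$. Hence $\Phi$ satisfies (i) and (ii). Every $\mathcal G_d$ contains a plane through $e_1$, so Theorem 1(1) excludes $-\Phi=\varphi_g$.

Suppose that $\Phi=\varphi_g$ with $g$ closed and convex. Then $g(0)\ge M>f(2)$, and for $z\ne0$,
$$g(z)\ge\max_{X\in\mathcal G_z}\Phi(X)=\theta\big(1-z_1^2/|z|^2\big)=:Q(z).$$
For $u\in[1,2]$, let $X_u$ be spanned by $x_u=e_1+ue_2$ and $e_3,\dots,e_{k+1}$. Then $\Phi(X_u)=f(u)$. On $X_u\setminus\{0\}$ we have $Q\ge f(u)$, with equality only at multiples of $x_u$.

No nonzero $d\in X_u$ is a direction of recession of $g$. Otherwise, for a point $z$ with $g(z)<f(u)$, we would have $Q(d)=\lim_{s\to\infty}Q(z+sd)\le g(z)<f(u)$. The infimum over $X_u$ is therefore attained, necessarily at a point $s(u)x_u\ne0$.

All these points lie in the convex set $\{g\le f(2)\}$, which misses $e_1^\perp$. So the numbers $s(u)$ have one sign, and we may assume it is positive.

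For $u<w<v$, choose $\lambda\in(0,1)$ with $(1-\lambda)s(u)(w-u)=\lambda s(v)(v-w)$. Then $(1-\lambda)s(u)x_u+\lambda s(v)x_v$ is a positive multiple of $x_w$. Convexity gives $f(w)\le(1-\lambda)f(u)+\lambda f(v)$, that is,
$$s(v)\,\frac{f(w)-f(u)}{w-u}\le s(u)\,\frac{f(v)-f(w)}{v-w}.$$
Applied to the ends and the midpoint of $[u_j,u_{j+1}]$, this yields
$$s(u_{j+1})\le s(u_j)\,\frac{1-2/(\pi j)}{1+2/(\pi j)} .$$
Hence $s(u_j)\to0$. Since $g$ is closed, $g(0)\le f(2)$, a contradiction. q.e.d.

## 3. The constrained case

Following section 3 of [1], let $I$ and $J$ be disjoint finite index sets, and divide $x\in E_n$ into blocks $x^0$, $x^i$ $(i\in I)$ and $x^j$ $(j\in J)$. Let $g_0$, $g_i$ and $g_j$ be proper functions of these blocks, and suppose that each $g_j$ has a proper conjugate $h_j$. Put
$$g_j^+(x^j,\kappa_j)=\begin{cases}\kappa_j\,g_j(x^j/\kappa_j)&\text{if }\kappa_j>0,\\ \sup\{\langle x^j,d\rangle\mid h_j(d)<\infty\}&\text{if }\kappa_j=0.\end{cases}$$

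**PROBLEM A.** *Given a plane $X$, find*
$$\varphi(X)=\inf\Big\{g_0(x^0)+\sum_Jg_j^+(x^j,\kappa_j)\ \Big|\ x\in X,\ \kappa\ge0,\ g_i(x^i)\le0\text{ for }i\in I\Big\}.$$

The first two assertions of the next theorem require no convexity of the data.

**Theorem 5.** *Let $2\le k\le n-2$, and suppose that the infimum $\varphi$ of problem A is finite and of class $C^{1,1}$ on $\mathcal G$.*

*(1) The function $\varphi$ satisfies the rank-one equation. For each intermediate value $t$ that is not a critical value, there is an open convex cone such that $\varphi(X)<t$ exactly when $X$ meets that cone.*

*(2) There is a closed proper convex $g$ on $E_n$ with $\varphi=\varphi_g$ if and only if $\varphi$ has no intermediate critical value.*

*(3) Such a $g$ always exists when $g_0$, the $g_i$ and the $g_j$ are closed and convex.*

*Proof.* If $g_i(x^i)\le0$ for all $i\in I$, let $F(x)$ be the infimum of the objective over $\kappa\ge0$. Otherwise let $F(x)=+\infty$. Then $\varphi=\varphi_F$.

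Assertion (1) follows from Theorem 1(1), Theorem 2, and Corollaries 2A and 2B.

The necessity in (2) is Theorem 1(2). For sufficiency, Theorem 1(1) and Corollary 2B show that $\varphi$ satisfies (i) and (ii) with $\sigma=1$. Formula (8) therefore represents $\varphi$ itself, with no change of sign.

For (3), Sublemma 4aj of [1] states that, for closed convex $g_j$ and $\kappa_j\ge0$,
$$g_j^+(x^j,\kappa_j)=\sup\{\langle x^j,d\rangle-\kappa_jh_j(d)\mid h_j(d)<\infty\}.$$
Thus $g_j^+$ is convex, and so is $F$. Theorem 1(2), which does not require closedness, excludes intermediate critical values, and (2) applies. q.e.d.
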